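# The Eighteen Logics of Common Belief

Claude

*Autonomous unpublished manuscript*

**Abstract.** There are continuum many normal modal logics that could be adopted for individual belief. How many logics of common belief do they produce? Ågotnes recently axiomatised the common belief operator, taken on its own, for KD45 agents. We axiomatise it for *every* consistent normal logic $L$ shared by the agents, under Kripke frame semantics, when the size of the group is unspecified or infinite. The result is always K4 extended with some of ten fixed axioms, and exactly eighteen logics arise. They are also exactly the consistent logics for which common belief among $n\geq 2$ agents has the same logic as individual belief.

For a fixed number $n\geq3$ of agents, we show that the logic of common belief always has the finite model property, and we axiomatise it whenever $L$ contains T, B or 5. Either three agents already give the logic of unspecified groups, or all $n\geq2$ give different logics. No finite classification exists for a fixed $n\geq2$: continuum many logics arise, and the one for KD4.2 agents is not finitely axiomatisable.

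## 1 Introduction

Common belief need not obey the laws of the individual beliefs from which it is built. Its accessibility relation is the transitive closure of the union of the individual relations, and this operation destroys some properties and creates others. The best known casualty is negative introspection [5].

What is left? For KD45 agents this question, raised by Herzig, was answered by Ågotnes [1]. In the language whose only modality is the common belief operator $C$, with dual $\hat C$, the logic of $n\geq2$ such agents is KD4 together with

$$C(Cp\to p)\tag{Cc}$$

and the counting axiom

$$\bigwedge_{1\leq i\leq n+1}\hat Cp_i\;\to\;\hat C\bigvee_{1\leq i<j\leq n+1}(\hat Cp_i\wedge\hat Cp_j).\tag{Cn}$$

He also announces the corresponding result for K45, states that Cn disappears when the group has unspecified or infinite size, and leaves other individual logics open, naming K5 and KB.

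Neither axiom is among the familiar postulates for belief. If KD45 already hides two unexpected laws, one might expect each new individual logic to bring its own. In this paper we show that, once the size of the group is left open, *ten axioms account for all individual logics*.

Let $L$ be any consistent normal modal logic. Write $\mathrm{CB}_n(L)$ for the logic of $C$ over $n$ agents whose relations validate $L$, and $\mathrm{CB}(L)$ for the set of laws that hold for every $n$. We prove the following.

- $\mathrm{CB}(L)$ is K4 plus those axioms of Table 1 that hold for a group of one agent. Infinite groups give the same logic. Exactly eighteen logics arise (Theorems 1 and 2).
- For each $n\geq2$, these eighteen are exactly the solutions of $\mathrm{CB}_n(L)=L$ (Theorem 2).
- For $n\geq3$, $\mathrm{CB}_n(L)$ has the finite model property, and it is decidable if $\mathrm{CB}_1(L)$ is (Theorem 3). It equals $\mathrm{CB}(L)$ if $L$ contains T or B, and $\mathrm{CB}(L)$ plus Cn if $L$ contains 5 (Theorem 4). Both theorems extend to $n=2$ under a condition met by every sublogic of S5.
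- Either $\mathrm{CB}_3(L)=\mathrm{CB}(L)$, or the logics $\mathrm{CB}_n(L)$, $n\geq2$, are pairwise different (Theorem 5).
- For each $n\geq2$ there are continuum many logics $\mathrm{CB}_n(L)$, and $\mathrm{CB}_n(\mathrm{KD4.2})$ is not finitely axiomatisable (Theorem 6).

Besides [1], the closest earlier work concerns particular properties. Ågotnes and Wáng [2] determine which of the standard properties of belief pass to group belief, and Bonanno and Nehring [5] identify interpersonal conditions under which common belief has negative introspection. Theorem 2 answers the preservation question for arbitrary modal axioms. For languages that retain the individual modalities, Kikot, Shapirovsky and Zolin [8] obtain general completeness and finite model results for logics that admit definable filtration. We need no such assumption on $L$. Ding and Yang [6] give a general theory of single operators that abbreviate modal formulas, but transitive closure is not an operator of that kind.

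Section 2 fixes the semantics. Section 3 presents the axioms, proves soundness and counts the logics, and Section 4 proves completeness. Groups of fixed size are treated in Section 5 and the reflexive transitive closure in Section 6. Section 7 concludes. The standard facts we use are collected in the appendix.

## 2 Language and Semantics

Over a countably infinite set $P$ of atoms, the language $\mathcal L_C$ is given by

$$\phi::=p\mid\neg\phi\mid\phi\wedge\phi\mid C\phi\qquad(p\in P).$$

We use $\top$, $\bot$ and the other connectives as usual, and $\hat C\phi$ abbreviates $\neg C\neg\phi$.

A *logic* is a consistent normal modal logic with one box, which we write as $C$. The least normal extension of $L$ containing $\Gamma$ is $L\oplus\Gamma$. A *frame* is a non-empty set with one binary relation, and an *$L$-frame* is a frame validating $L$. Every logic has a frame [9]. The transitive closure of a relation $S$ is $S^+$.

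**Definition 1.** An *$L$-model* for a non-empty set $N$ of agents is a structure $M=(W,(R_i)_{i\in N},V)$ in which each $(W,R_i)$ is an $L$-frame and $V:P\to\wp(W)$. Its *common relation* is $Q=(\bigcup_{i\in N}R_i)^+$, and

$$M,w\models C\phi\quad\Leftrightarrow\quad M,v\models\phi\text{ for all }v\text{ with }wQv.$$

The set of formulas valid in all these models is $\mathrm{CB}_N(L)$. We write $\mathrm{CB}_n(L)$ when $N=\{1,\dots,n\}$, and put $\mathrm{CB}(L)=\bigcap_{n\geq1}\mathrm{CB}_n(L)$.

Duplicating an agent does not change $Q$. Hence, for infinite $N$,

$$\mathrm{CB}_1(L)\supseteq\mathrm{CB}_2(L)\supseteq\dots\supseteq\mathrm{CB}(L)\supseteq\mathrm{CB}_N(L).$$

The logic $\mathrm{CB}_1(L)$ is that of the transitive closures of $L$-frames. It is $L$ itself if $L$ is a Kripke complete extension of K4.

Let $(X,R)$ be a transitive frame. If $xRy$, we call $(x,y)$ an *edge* and say that $x$ *sees* $y$. The set of points seen by $x$ is $R(x)$, and $x$ is *dead* if $R(x)=\emptyset$. Write $x\leq y$ if $x=y$ or $xRy$. *Clusters* are the equivalence classes of this preorder. For finite $X$, let $d(x)=|\{y:x\leq y\}|$. If $xRy$ but not $yRx$, then $d(y)<d(x)$. In particular, $d$ decreases along every edge with an irreflexive endpoint.

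A *homomorphism* between frames is any map that sends edges to edges. No back condition is required.

## 3 Axiomatisation

The ten axioms are listed in Table 1. Each is a Sahlqvist formula or has no variables, so each is canonical, and the usual minimal valuation gives the frame condition shown.

| Name | Axiom | Frame condition |
|---|---|---|
| V | $C\bot$ | there are no edges |
| Tc | $p\to Cp$ | if $xRy$ then $x=y$ |
| B | $p\to C\hat Cp$ | if $xRy$ then $yRx$ |
| Tw | $Cp\to p\vee C\bot$ | if $xRy$ then $xRx$ |
| Cc | $C(Cp\to p)$ | if $xRy$ then $yRy$ |
| De | $CCp\to Cp$ | if $xRy$ then $xR^2y$ |
| Dd | $CCp\to C(p\vee\hat C\top)$ | if $xRy$ and $y$ is dead then $xR^2y$ |
| Dw | $CC\bot\to C\bot$ | if $xRy$ then $xR^2z$ for some $z$ |
| Dc | $C\hat C\top$ | if $xRy$ then $y$ is not dead |
| D | $\hat C\top$ | no point is dead |

*Table 1: The ten axioms.*

**Definition 2.** $\Gamma(L)$ is the set of axioms of Table 1 that belong to $\mathrm{CB}_1(L)$. Equivalently, it is the set of those whose condition holds in $(U,S^+)$ for every $L$-frame $(U,S)$.

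Our axiomatisation of $\mathrm{CB}(L)$ is $\mathrm{K4}\oplus\Gamma(L)$. Its soundness and its finite model property have a common source.

**Lemma 1.** *Let $A$ be an axiom of Table 1 and $F=(X,R)$ a frame. Suppose we are given homomorphisms into $F$ from transitive frames validating $A$, such that every point of $F$ is an image and $R$ is the transitive closure of the set of images of edges. Then $F$ validates $A$.*

*Proof.* The case of D holds because every point is an image. For the others, call the images of edges *basic*, let $xRy$, and take a path of basic edges from $x$ to $y$.

For V there is no such path. For Tc every basic edge is a loop, and for B every basic edge is reversible. For Tw and Dw, apply the condition to a preimage of the first edge. For Cc and Dc, apply it to a preimage of the last edge.

For De and Dd, a path of length at least two gives $xR^2y$. Otherwise $(x,y)$ is the image of an edge $(u,v)$. Then $v$ is dead if $y$ is, and a point between $u$ and $v$ is mapped to a point between $x$ and $y$. ∎

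**Lemma 2.** *For every logic $L$ and every non-empty $N$, $\mathrm{K4}\oplus\Gamma(L)\subseteq\mathrm{CB}_N(L)$.*

*Proof.* Apply Lemma 1 to the identity maps $(W,R_i^+)\to(W,Q)$. ∎

**Lemma 3.** *For every set $\Gamma$ of axioms of Table 1, each formula outside $\mathrm{K4}\oplus\Gamma$ is refuted on a finite transitive frame validating $\Gamma$.*

*Proof.* The canonical frame is transitive and validates $\Gamma$. Take a filtration of the canonical model whose relation is the transitive closure of the image of the canonical relation (see the appendix). Its frame validates $\Gamma$ by Lemma 1. ∎

| With D | With Dc in place of D | Others |
|---|---|---|
| D, Tc (Triv) | Dc, Tc | V (Ver) |
| D, B (S5) | Dc, B (KB4) | Tw |
| D, Tw (S4) | Dc, Tw | De |
| D, Cc (KD4Cc) | Dc, Cc (K4Cc) | Dd |
| D, De | Dc, De | Dw |
| D (KD4) | Dc | none (K4) |

*Table 2: The eighteen logics, given by their axioms over K4.*

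**Lemma 4.** *The consistent logics $\mathrm{K4}\oplus\Gamma$, where $\Gamma$ is a set of axioms of Table 1, are exactly those of Table 2. These are pairwise different.*

*Proof.* By Lemma 3, implications over K4 can be checked on transitive frames. The axiom V implies all the others except D, with which it is inconsistent. Moreover,

$$\mathrm{Tc}\Rightarrow\mathrm B\Rightarrow\mathrm{Tw}\Rightarrow\mathrm{De}\Rightarrow\mathrm{Dd}\Rightarrow\mathrm{Dw},\qquad \mathrm B\Rightarrow\mathrm{Cc}\Rightarrow\mathrm{De},$$

$$\mathrm{Cc}\Rightarrow\mathrm{Dc},\qquad\mathrm D\Rightarrow\mathrm{Dc}\Rightarrow\mathrm{Dd},\qquad\mathrm{Tw}\wedge\mathrm{Dc}\Rightarrow\mathrm{Cc}.$$

Consider a logic of the given form that does not contain V. If it contains Dc, then Dd and Dw are redundant and Tc, B, Tw, Cc, De form a chain. This gives the first two columns. If it does not contain Dc, it can contain only members of the chain Tw, De, Dd, Dw. This gives the last five entries of the third column.

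To separate the logics, write $\circ$ for a reflexive point and $\bullet$ for an irreflexive point, and read all diagrams as transitively closed. The frame $\circ$ separates Ver from the rest. The frame $\bullet$ separates the second column from the first. The frame $\circ\to\bullet$ separates the last five entries of the third column from both other columns.

Within each of the first two columns, successive rows are separated by the two-point cluster and the frames

$$\circ\to\circ,\qquad\bullet\to\circ,\qquad\circ\to\bullet\to\circ,\qquad\bullet\to\bullet\to\circ.$$

The last five entries of the third column are separated by

$$\bullet\to\circ,\qquad\bullet\to\bullet\to\circ,\qquad\bullet\leftarrow\bullet\to\circ,\qquad\bullet\to\bullet.\qquad∎$$

## 4 Completeness

Fix a logic $L$. Given a finite transitive frame $F$ validating $\Gamma(L)$, we build an $L$-model whose common relation simulates $F$. Here is the plan.

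- We know almost nothing about $L$-frames, so we cannot hope to find them inside $F$. Instead we map them *homomorphically* into $F$ (Definition 3).
- A homomorphism may miss many successors. This is harmless, since other agents can supply them.
- The edges of $F$ are composites of indecomposable ones. Each of these violates a condition of Table 1, so the transitive closure of some $L$-frame violates the same condition. The central observation is that, if the condition is chosen properly, *any* such frame can be mapped onto the given edge (Lemma 5). This is why ten axioms suffice.
- We glue copies of these frames into a tree (Lemma 7), in the manner familiar from fusions of modal logics [7]. At a reflexive point the work can be passed on to copies of that point, so few agents are needed there. This adapts the copying and alternation of agents in [1].

Throughout this section $F=(X,R)$ is a finite transitive frame.

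**Definition 3.** A *probe at* $x\in X$ is a homomorphism $h:(U,S)\to F$, where $(U,S)$ is an $L$-frame generated by a designated root $u$, and $h(u)=x$. It *hits* the points $h(v)$ with $uS^+v$, and these form its *hit set*. For $v\in U$, the restriction of $h$ to the subframe generated by $v$ is a probe $h_v$ at $h(v)$.

A list of probes at $x$, with repetitions allowed, *covers* $x$ if for every $y\in R(x)$ one of them hits some $z\leq y$.

An edge $(x,y)$ is *short* if $xRzRy$ implies $zRx$ or $yRz$. An edge that is not short splits at a point $z$ with $d(x)>d(z)>d(y)$. By induction on $d(x)-d(y)$, every edge is therefore a composite of short edges.

**Lemma 5.** *Let $F$ validate $\Gamma(L)$. For every short edge $(x,y)$, some probe at $x$ hits $y$. Moreover, there is a probe at every point.*

*Proof.* An axiom of Table 1 that fails in $F$ is not in $\Gamma(L)$. So its condition fails in $(U,S^+)$ for some $L$-frame $(U,S)$. Except in the case of D, the failure is witnessed by a pair $uS^+v$, and we may assume that $u$ generates the frame. In each case below we take such a witness and define a probe with $u\mapsto x$ and $v\mapsto y$.

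*Case 1: $x=y$.* Here V fails. Use the constant map.

*Case 2: $x\neq y$ and $yRx$.* Here Tc fails, so we can take $u\neq v$. Send $v$ to $y$ and everything else to $x$.

*Case 3: $x$ and $y$ are reflexive, and not $yRx$.* Here B fails, so we can assume that not $vS^+u$. The set $\{u\}\cup\{w:wS^+u\}$ is closed under predecessors and omits $v$. Send it to $x$ and its complement to $y$.

*Case 4: $x$ is irreflexive and $y$ is reflexive.* Here Tw fails, so we can assume that not $uS^+u$. Then no edge enters $u$. Send $u$ to $x$ and everything else to $y$.

*Case 5: $y$ is irreflexive and $\mathrm{Dw}\notin\Gamma(L)$.* In a witness against Dw, every edge leads from $u$ to a different point. Send $u$ to $x$ and everything else to $y$.

*Case 6: $y$ is irreflexive and $\mathrm{Dw}\in\Gamma(L)$.* By Dw, every point of $F$ that is not dead sees a point that is not dead. As $F$ is finite and transitive, every such point sees a reflexive point. Choose a reflexive $z\in R(x)$, taking $z\in R(y)$ if $y$ is not dead. The witness is chosen as follows.

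- Suppose $x$ is reflexive. Then Cc fails, and so does Dc if $y$ is dead. Take $uS^+v$ such that not $vS^+v$, and such that $v$ is dead if $y$ is.
- Suppose $x$ is irreflexive. Since $(x,y)$ is short and both ends are irreflexive, $xR^2y$ is false. So De fails, and so does Dd if $y$ is dead. Take $uS^+v$ such that no $w$ satisfies $uS^+wS^+v$, and such that $v$ is dead if $y$ is.

Put $U_0=\{w:wS^+v\}$. In both subcases $u\in U_0$ and $v\notin U_0$. In the second, $U_0=\{u\}$ and $u$ has no loop. Send $U_0$ to $x$, send $v$ to $y$, and send the remaining set $U_1$ to $z$.

Every edge entering $U_0\cup\{v\}$ starts in $U_0$. Edges within $U_0$ exist only if $x$ is reflexive. Edges from $v$ to $U_1$ exist only if $y$ is not dead, in which case $yRz$. All other edges are preserved because $xRy$, $xRz$ and $zRz$. So the map is a probe.

Finally, a point that is not dead is the source of a short edge. If $F$ has a dead point, then $\mathrm D\notin\Gamma(L)$. So $\bullet$ is an $L$-frame, and it gives a probe at that point. ∎

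The next definition keeps track of how many agents are available. The main theorem needs only a simple case of it, but the general form is used in Section 5.

**Definition 4.** Let $n\geq2$. A probe $h:(U,S)\to F$ with root $u$ is *$n$-admissible* if, whenever $uS^+v$ and $h(v)$ is irreflexive, $h(v)$ is covered by $h_v$ together with $n-1$ probes at $h(v)$ that are $n$-admissible. This is a legitimate recursion, since $d(h(v))<d(h(u))$.

The frame $F$ is *$n$-suitable* if:

- **(S1)** $R$ is the transitive closure of the set of pairs $(x,y)$ such that some $n$-admissible probe at $x$ hits $y$;
- **(S2)** every irreflexive point is covered by $n$ probes that are $n$-admissible.

We omit $n$ when it is clear. A constant probe at a reflexive point is always admissible.

**Lemma 6.** *Let $n\geq2$ and let $F$ validate $\Gamma(L)$. Suppose that every irreflexive point is covered by $n$ probes, and by $n-1$ probes if it has a predecessor. Then $F$ is $n$-suitable.*

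*Proof.* By induction on $d(x)$, every probe at $x$ is admissible. Now (S2) holds by assumption, and (S1) holds by Lemma 5. ∎

Call the pair $(L,n)$ *non-degenerate* if $n\geq3$, or if $n=2$ and some $L$-frame $(U,S)$ has three distinct points with $u_0S^+v_0S^+w_0$. The three-point cluster shows that $(L,2)$ is non-degenerate for every $L\subseteq\mathrm{S5}$.

**Lemma 7.** *If $(L,n)$ is non-degenerate, every $n$-suitable frame validates $\mathrm{CB}_n(L)$.*

*Proof.* Let $F$ be $n$-suitable. If $\mathrm{Tc}\in\Gamma(L)$, every point-generated $L$-frame is a singleton. Then (S1) and (S2) make $F$ a disjoint union of singleton $L$-frames, and we can give every agent the relation $R$.

Otherwise, fix an $L$-frame $G_0$ generated by a point $u_0$ and containing a point $v_0\neq u_0$. If $n=2$, choose it with points $u_0,v_0,w_0$ as in the definition of non-degeneracy. For each reflexive $x\in X$, fix a sequence $h^x_0,h^x_1,\dots$ of admissible probes at $x$, such that every point hit by an admissible probe at $x$ is hit by infinitely many of them.

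Let $r\in X$. We construct a set $W$ of *nodes*, relations $R_1,\dots,R_n$, and a labelling $f:W\to X$. Stage 0 consists of one node, labelled $r$, at which all agents are *free*. For each node $a$ of stage $k$ and each agent $i$ free at $a$, we *attach* a probe at $f(a)$. This means taking a fresh copy of its frame, identifying the root with $a$, and putting the edges into $R_i$. The other points of the copy become nodes of stage $k+1$. They are labelled by the probe, and every agent except $i$ is free at them.

The probes attached at a node $a$ of stage $k$ with label $x$ are chosen as follows. All of them are admissible.

1. Let $x$ be irreflexive. If $k=0$, attach the $n$ probes given by (S2). Otherwise $a$ is the copy of a non-root point $v$ of an admissible probe $h$. Attach $n-1$ admissible probes that cover $x$ together with $h_v$.
2. Let $x$ be reflexive and $n\geq3$. At least two agents are free. Attach $h^x_k$ for one of them, and the constant probe on $G_0$ for the others.
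3. Let $x$ be reflexive and $n=2$. If $a$ has been *marked*, attach $h^x_k$. If not, attach the constant probe on $G_0$ for each free agent, and mark the new copies of $v_0$. No other nodes are ever marked.

For each $i$, every node lies in exactly one copy attached for agent $i$. So $(W,R_i)$ is a disjoint union of $L$-frames, and hence an $L$-frame. As $R$ is transitive, $f$ is a homomorphism from $(W,Q)$ to $F$, where $Q$ is the common relation. We claim:

$(*)$ If $f(a)=x$ is reflexive and an admissible probe at $x$ hits $y$, then $a$ sees a node labelled $y$.

If $n\geq3$, the constant probes ensure that $a$ sees nodes labelled $x$ at all later stages. Suppose $n=2$. An unmarked node labelled $x$ sees both a marked and an unmarked node labelled $x$ at the next stage. A marked node sees an unmarked one at its own stage, namely the copy of $w_0$. In either case, for all large $k$, $a$ sees a node at which $h^x_k$ is attached. This proves $(*)$.

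It remains to prove the back condition: if $f(a)=x$ and $xRy$, then $a$ sees a node labelled $y$. We use induction on $d(x)$.

If $x$ is irreflexive, rule 1 ensures that $a$ sees a node labelled by some $z\leq y$. Since $d(z)<d(x)$, either $z=y$ or the induction hypothesis applies.

If $x$ is reflexive, take a path from $x$ to $y$ as in (S1). By $(*)$ we can lift its steps one by one, as long as they start in the cluster of $x$. Either this lifts the whole path, or we reach a node labelled by some $z$ with $zRy$ and $d(z)<d(x)$. In the latter case the induction hypothesis applies.

Thus $f$ is a bounded morphism with $r$ in its image. Any formula that can be refuted at $r$ is therefore refuted in an $L$-model for $n$ agents. ∎

**Theorem 1.** *For every logic $L$ and every infinite set $N$ of agents,*

$$\mathrm{CB}(L)=\mathrm{CB}_N(L)=\mathrm{K4}\oplus\Gamma(L).$$

*In particular, $\mathrm{CB}(L)$ is one of the eighteen logics of Table 2. It is finitely axiomatisable, has the finite model property, and is decidable.*

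*Proof.* By Lemma 2, $\mathrm{K4}\oplus\Gamma(L)\subseteq\mathrm{CB}_N(L)\subseteq\mathrm{CB}(L)$. Let $\phi\notin\mathrm{K4}\oplus\Gamma(L)$. By Lemma 3, $\phi$ is refuted on a finite transitive frame $F=(X,R)$ validating $\Gamma(L)$. By Lemma 5, every point is covered by $|X|$ probes. For $n=|X|+2$, Lemmas 6 and 7 give $\phi\notin\mathrm{CB}_n(L)$. The remaining claims follow from Lemmas 3 and 4. ∎

To find a logic of common belief it is now enough to check ten conditions on a single relation. For example:

| Individual logic $L$ | $\mathrm{CB}(L)$ |
|---|---|
| K, K4, GL | K4 |
| KD, KD4, KD4.2, KD4.3 | KD4 |
| K5, K45 | K4Cc |
| KD5, KD45 | KD4Cc |
| KT, S4, S4.2, S4.3, Grz | S4 |
| KB | KB4 |
| KTB, S5 | S5 |

We can also say exactly when common belief inherits the laws of individual belief.

**Theorem 2.** *Let $L$ be a logic and $n\geq2$.*

1. *$L\subseteq\mathrm{CB}_n(L)$ iff $L\subseteq\mathrm{K4}\oplus\Gamma(L)$.*
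2. *$L=\mathrm{CB}_n(L)$ iff $L$ is in Table 2. In that case also $\mathrm{CB}(L)=L$, so all eighteen logics occur in Theorem 1.*

*Proof.* (1) Right to left is Lemma 2. Suppose $L\subseteq\mathrm{CB}_n(L)$. Then $L\subseteq\mathrm{CB}_2(L)$, so the relations on a set that validate $L$ are closed under $(S,S')\mapsto(S\cup S')^+$. By iteration, the common relation of every finite group validates $L$. Hence $L\subseteq\mathrm{CB}(L)$, and Theorem 1 applies.

(2) If $L=\mathrm{CB}_n(L)$, then $L\subseteq\mathrm{CB}(L)\subseteq\mathrm{CB}_n(L)=L$ by (1), so $L$ is in Table 2. Conversely, let $L=\mathrm{K4}\oplus\Gamma$ be in Table 2. By Lemma 3, $\mathrm{CB}_1(L)=L$, so $\Gamma\subseteq\Gamma(L)$. Hence $L\subseteq\mathrm{CB}(L)\subseteq\mathrm{CB}_n(L)\subseteq\mathrm{CB}_1(L)=L$. ∎

## 5 A fixed number of agents

When $n$ is fixed, further laws such as Cn can appear. To study them we describe homomorphisms by formulas, in the manner of Jankov–Fine formulas [4] and their stable variants [3].

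Given a finite transitive frame $F=(X,R)$, take an atom $p_y$ for each $y\in X$. Let $\eta$ say that exactly one $p_y$ is true, and that $p_y\to C\bigvee_{z\in R(y)}p_z$ holds for each $y$. For $Y\subseteq R(x)$ put

$$\sigma_Y=\bigwedge_{y\in Y}\hat Cp_y\wedge\bigwedge_{y\in X\setminus Y}\neg\hat Cp_y,\qquad\theta_{x,Y}=p_x\wedge\eta\wedge C\eta\wedge\sigma_Y.$$

The formula $\theta_{x,Y}$ is true at a state $w$ exactly when the atoms define a homomorphism into $F$, from the subframe of $(W,Q)$ generated by $w$, that sends $w$ to $x$ and $Q(w)$ onto $Y$.

**Lemma 8.** *If a finite transitive frame validates $\mathrm{CB}_n(L)$, each of its points is covered by $n$ probes.*

*Proof.* The formula $\theta_{x,R(x)}$ is true at $x$ when $V(p_y)=\{y\}$. So it is true at some state $w$ of an $L$-model for $n$ agents. Restrict the resulting homomorphism $f$ to the subframes of $(W,R_1),\dots,(W,R_n)$ generated by $w$. This gives $n$ probes at $x$. Each $y\in R(x)$ is the image of the end of a non-empty path from $w$. If its first step is $wR_iv$, then the $i$-th probe hits $f(v)$, and $f(v)\leq y$. ∎

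### 5.1 Finite models and decidability

**Lemma 9.** *Let $n\geq2$. Every $\phi\notin\mathrm{CB}_n(L)$ is refuted on an $n$-suitable frame whose size is bounded by a computable function of $\phi$.*

*Proof.* Take an $L$-model for $n$ agents refuting $\phi$, with common relation $Q$. Let $\Sigma$ consist of the subformulas of $\phi$ and of $C\bot$, and let $\tau(w)$ be the set of members of $\Sigma$ true at $w$. Call $w$ *settled* if it satisfies $C\psi\to\psi$ for every $C\psi\in\Sigma$. The *rank* of $w$ is the number of formulas $C\psi\in\Sigma$ false at $w$.

If $wQv$ and $v$ is unsettled, then $v$ has smaller rank than $w$. Indeed, every $C\psi$ true at $w$ is true at $v$. Also, for some $C\psi\in\Sigma$ the state $v$ satisfies $C\psi\wedge\neg\psi$, and this $C\psi$ is false at $w$. So we can define, by recursion on rank,

$$f(w)=\begin{cases}(\tau(w),\ast)&\text{if $w$ is settled,}\\(\tau(w),\{f(v):wQv\})&\text{otherwise,}\end{cases}$$

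where $\ast$ is a new symbol.

Put $t=2^{|\Sigma|}$. The settled states give at most $t$ values. If the settled states and the states of rank below $k$ give at most $m$ values, then adding those of rank $k$ gives at most $t+t2^m$. Ranks are at most $|\Sigma|$, so the image $X$ of $f$ is finite and of computably bounded size.

Let $R$ be the transitive closure of

$$E=\{(f(w),f(v)):wQv\}\cup\{(f(w),f(w)):w\text{ is settled}\}.$$

This is a filtration in the sense of the appendix, so $\phi$ is refuted on $F=(X,R)$. The restriction of $f$ to the subframe of $(W,R_i)$ generated by $w$ is a probe $f_{w,i}$ at $f(w)$.

We claim that $f_{w,1},\dots,f_{w,n}$ cover $f(w)$ whenever $f(w)$ is irreflexive. Let $f(w)Ry$, and choose $z$ with $f(w)Ez$ and $z\leq y$. The state $w$ is unsettled, so the $E$-successors of $f(w)$ are exactly the members of its second component. Thus $z=f(v)$ for some $v\in Q(w)$. If a path from $w$ to $v$ starts with $wR_iv'$, then $f_{w,i}$ hits $f(v')$, and $f(v')\leq y$. This proves the claim.

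Since $(f_{w,i})_v=f_{v,i}$, the claim and induction on $d(f(w))$ show that every $f_{w,i}$ is admissible. The claim then gives (S2).

For (S1), each pair $(f(w),f(v))$ with $wQv$ is a composite of pairs supplied by these probes. A settled state $w$ satisfies $\neg C\bot$, so it has an $R_i$-successor for some $i$. The constant map from the frame of $f_{w,i}$ to $f(w)$ is then an admissible probe that supplies the loop at $f(w)$. ∎

**Theorem 3.** *Let $(L,n)$ be non-degenerate. Then $\mathrm{CB}_n(L)$ is the logic of the $n$-suitable frames. In particular, as a uni-modal logic it has the finite model property. It is decidable if $\mathrm{CB}_1(L)$ is decidable.*

*Proof.* The first claim follows from Lemmas 7 and 9. Given the size bound, for the last claim it suffices to decide whether a given finite transitive frame is $n$-suitable. This can be read off from the sets

$$\mathcal H(x)=\{Y:Y\text{ is the hit set of an admissible probe at }x\},$$

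which we compute by recursion on $d(x)$.

For irreflexive $y\in R(x)$, the set $\mathcal H(y)$ is already known. Let $\mathcal B(y)$ consist of those $Z\subseteq R(y)$ for which there are $Y_1,\dots,Y_{n-1}\in\mathcal H(y)$ such that each $y'\in R(y)$ satisfies $z\leq y'$ for some $z\in Z\cup Y_1\cup\dots\cup Y_{n-1}$. By Definition 4, a set $Y\subseteq R(x)$ belongs to $\mathcal H(x)$ iff

$$\theta_{x,Y}\wedge\bigwedge_{y\in Y\text{ irreflexive}}C\Big(p_y\to\bigvee_{Z\in\mathcal B(y)}\sigma_Z\Big)$$

is satisfiable in an $L$-model for one agent. This is decidable by assumption. ∎

### 5.2 Truth, symmetry and negative introspection

**Theorem 4.** *Let $(L,n)$ be non-degenerate.*

1. *If $\mathrm{Tw}\in\Gamma(L)$, then $\mathrm{CB}_n(L)=\mathrm{CB}(L)$. This applies whenever $L$ contains T or B. If $L$ contains T, the logic is S4, S5 or Triv.*
2. *If $L$ contains 5, then $\mathrm{CB}_n(L)=\mathrm{CB}(L)\oplus\mathrm{Cn}$.*

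*Proof.* (1) In a finite transitive frame validating $\Gamma(L)$, every irreflexive point is dead by Tw, and so is covered by one probe by Lemma 5. Lemmas 3, 6 and 7 now give $\mathrm{CB}_n(L)\subseteq\mathrm{K4}\oplus\Gamma(L)$. The transitive closure of a reflexive or symmetric relation satisfies Tw. In the reflexive case it also satisfies D, which leaves three entries of Table 2.

(2) Soundness is as in [1]. Among $n+1$ paths from $w$, two start with the same agent, say with $wR_iv$ and $wR_iv'$. As $R_i$ is Euclidean, $vR_iv$ and $vR_iv'$. So $v$ sees the ends of both paths.

For completeness, note that $\mathrm{Cc}\in\Gamma(L)$, since in a Euclidean frame every point with a predecessor is reflexive. By [1, Lemma 1], the Sahlqvist formula Cn is canonical for the following property: a point that sees $y_1,\dots,y_{n+1}$ sees a point that sees $y_i$ and $y_j$ for some $i<j$. So a formula $\phi\notin\mathrm{K4}\oplus\Gamma(L)\oplus\mathrm{Cn}$ is refuted at the root $w$ of a point-generated transitive model whose frame has this property and validates $\Gamma(L)$.

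Take a filtration as in Lemma 3, but keep $w$ in a class $r$ of its own. The resulting finite frame $F=(X,R)$ refutes $\phi$, and it validates $\Gamma(L)$ by Lemma 1. By Cc, all points other than $r$ are reflexive, and $r$ has no predecessor if it is irreflexive. By Lemmas 6 and 7, it suffices to cover $r$ by $n$ probes when $r$ is irreflexive.

In that case $R(r)$ has at most $n$ minimal clusters. Otherwise, choose preimages of points in $n+1$ of them. These are all seen by $w$, so a successor of $w$ sees two of them. Its image lies in $R(r)$ and below two different minimal clusters, which is impossible. The edges from $r$ into the minimal clusters are short. So Lemma 5 gives $n$ probes covering $r$, also when $r$ is dead. ∎

For KD45 this recovers the theorem of [1]. It also settles the two cases named there as open: for every $n\geq2$, $\mathrm{CB}_n(\mathrm{K5})=\mathrm{K4Cc}\oplus\mathrm{Cn}$ and $\mathrm{CB}_n(\mathrm{KB})=\mathrm{KB4}$.

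Non-degeneracy cannot be dropped from (1). Let $L=\mathrm{S4}\oplus\mathrm{Alt}_2$, whose frames are the preorders in which each point sees at most one other point. Then $\mathrm{CB}(L)=\mathrm{S4}$. With two agents, a shortest path from $w$ alternates between them, and it is determined by its length and its first agent. So the states seen from $w$ lie on two chains. Hence $\mathrm{CB}_2(L)$ contains

$$\hat Cp_1\wedge\hat Cp_2\wedge\hat Cp_3\to\bigvee_{i\neq j}\hat C(p_i\wedge\hat Cp_j),$$

which is not in S4.

### 5.3 When common belief counts the agents

Suppose $\mathrm{Tw}\notin\Gamma(L)$. For $k\geq1$, the *star* $F_k$ is a transitive frame with an irreflexive root that sees $k$ disjoint *rays*, with no edges between different rays. The first point of a ray is its *foot*. The shape depends on $\Gamma(L)$:

- **(a)** If $\mathrm{De}\in\Gamma(L)$, each ray is $\circ$.
- **(b)** If $\mathrm{De}\notin\Gamma(L)$ and $\mathrm{Dd}\in\Gamma(L)$, each ray is $\bullet\to\circ$.
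- **(c)** If $\mathrm{Dd}\notin\Gamma(L)$ and $\mathrm{Dw}\in\Gamma(L)$, each ray is a dead point, and the root sees one extra point, which sees only itself.
- **(d)** If $\mathrm{Dw}\notin\Gamma(L)$, each ray is a dead point.

The set $\Gamma(L)$ is closed under the implications listed in the proof of Lemma 4. It follows in each case that $F_k$ validates $\Gamma(L)$. The edges from the root to the feet are short.

**Lemma 10.** *Suppose $\mathrm{Tw}\notin\Gamma(L)$. Let $F$ be a finite transitive frame validating $\Gamma(L)$, let $x$ be irreflexive, and let $(x,y_1),\dots,(x,y_k)$ be short edges, not necessarily distinct. Then some homomorphism $F_k\to F$ sends the root to $x$ and the $j$-th foot to $y_j$ for every $j$.*

*Proof.* If $xRzRy_j$, then shortness gives $y_jRz$, so $y_j$ is reflexive. In case (a), each $y_j$ is therefore reflexive by De. In case (b), no $y_j$ is dead, by Dd, so each sees a reflexive point, by Dw. In case (c), $x$ sees a reflexive point, by Dw. These points supply the required images. In case (d) there is nothing to check. ∎

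Let $\beta(L)$ be the supremum of those $k$ for which a single probe at the root of $F_k$ hits all the feet. By Lemma 5, $1\leq\beta(L)\leq\infty$.

**Theorem 5.** *Let $L$ be any logic. If $\mathrm{Tw}\in\Gamma(L)$ or $\beta(L)=\infty$, then $\mathrm{CB}_n(L)=\mathrm{CB}(L)$ for all $n\geq3$. Otherwise*

$$\mathrm{CB}_2(L)\supsetneq\mathrm{CB}_3(L)\supsetneq\mathrm{CB}_4(L)\supsetneq\cdots.$$

*Proof.* The case $\mathrm{Tw}\in\Gamma(L)$ is part of Theorem 4, so assume $\mathrm{Tw}\notin\Gamma(L)$.

Suppose $\beta(L)=\infty$. Let $F$ be a finite transitive frame validating $\Gamma(L)$, and let $x$ be irreflexive and not dead. Take a probe that hits all the feet of a sufficiently large star. Composing it with a homomorphism from Lemma 10 gives one probe at $x$ that hits the ends of all short edges from $x$. This probe covers $x$. Dead points are also covered by one probe. Lemmas 3, 6 and 7 now give $\mathrm{CB}_n(L)=\mathrm{CB}(L)$ for $n\geq3$.

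Suppose $\beta=\beta(L)$ is finite. By Lemma 10, any map from the feet of one star to the feet of another extends to a root-preserving homomorphism. So in any star, any set of at most $\beta$ feet is hit by one probe at the root. No such probe hits $\beta+1$ feet, since we could then map these onto the feet of $F_{\beta+1}$.

A list of probes covers the root of a star iff it hits all the feet. Only case (c) needs comment. There, by Dw, a probe that hits anything hits a point that is not dead, and this must be the extra point.

Let $n\geq2$. By the last two paragraphs, the root of $F_{n\beta+1}$ is covered by $n+1$ probes but not by $n$. Every other irreflexive point is dead or has just one successor, and so is covered by one probe. This frame validates $\mathrm{CB}_{n+1}(L)$ by Lemmas 6 and 7, and it does not validate $\mathrm{CB}_n(L)$ by Lemma 8. ∎

The example at the end of Section 5.2 shows that three cannot be replaced by two in the first alternative.

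### 5.4 No finite classification

Fix $n\geq2$. For $k\geq3$, let $H_k$ be the following transitive frame. An irreflexive root $r$ sees reflexive points $a_1,\dots,a_k,b_1,\dots,b_k$. The only further edges lead from $a_i$ to $b_j$ for $i\neq j$. Thus any $k-1$ of the $a_i$ have a common successor, but all $k$ do not. Let $T_k$ be $H_k$ with $n-1$ additional successors $c_1,\dots,c_{n-1}$ of $r$, each seeing only itself.

Call a set of non-root points of $T_k$ *small* if it is one of the singletons $\{c_l\}$, or if it omits all the $c_l$ and at least one $a_i$. To cover $r$, one must hit every $a_i$ and every $c_l$, and this takes at least $n+1$ small sets. Lemma 8 therefore gives:

**(I)** If every probe at $r$ has a small hit set, then $T_k$ does not validate $\mathrm{CB}_n(L)$.

If $\mathrm{Tw}\notin\Gamma(L)$, every transitive frame validating D and Cc validates $\Gamma(L)$. So Lemmas 6 and 7 give:

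**(II)** Let $(L,n)$ be non-degenerate and $\mathrm{Tw}\notin\Gamma(L)$. A finite rooted transitive frame validating D and Cc validates $\mathrm{CB}_n(L)$ if its root is covered by $n$ probes.

**Theorem 6.** *Let $n\geq2$.*

1. *$\mathrm{CB}_n(\mathrm{KD4.2})$ has no axiomatisation, as a normal modal logic, that uses only finitely many atoms.*
2. *There are continuum many logics $\mathrm{CB}_n(L)$, even among those with $\mathrm{CB}(L)=\mathrm{KD4Cc}$.*

*Proof.* (1) KD4.2-frames are the serial transitive frames in which any two successors of a point have a common successor. By induction, the same holds for any finite set of successors. So the points hit by a probe at $r$ have a common successor, and hence form a small set. By (I), no $T_k$ validates $\mathrm{CB}_n(\mathrm{KD4.2})$.

We now use the familiar pigeonhole argument. Let $\phi\in\mathrm{CB}_n(\mathrm{KD4.2})$ have at most $m$ atoms, and let $k>\max(2,2^m)$. Under any valuation on $T_k$, two of the $b_j$ agree on these atoms. Identifying them is a bounded morphism onto a frame $T'$ in which every $a_i$ sees the merged point $b$.

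The subframes $\{r,a_1,\dots,a_k,b\}$ and $\{r,c_l\}$, for $1\leq l\leq n-1$, are KD4.2-frames. Their inclusions into $T'$ are $n$ probes covering $r$. The hypotheses of (II) hold, since $\mathrm{KD4.2}\subseteq\mathrm{S5}$ and $\bullet\to\circ$ is a KD4.2-frame. So $T'$ validates $\phi$, and $\phi$ is true throughout $T_k$ under the given valuation. Hence $T_k$ validates every theorem with at most $m$ atoms, but not the whole logic.

(2) For non-empty $A\subseteq\{3,4,\dots\}$, let $L_A$ be the logic of $\{H_j:j\in A\}$. It contains 4, D and Cc but not Tw, so $\mathrm{CB}(L_A)=\mathrm{KD4Cc}$. The points $r,a_1,b_2$ show that $(L_A,n)$ is non-degenerate. It suffices to prove that $T_k$ validates $\mathrm{CB}_n(L_A)$ iff $k\in A$.

If $k\in A$, then $r$ is covered by the inclusion of $H_k$ together with $n-1$ probes, given by Lemma 5, that hit the $c_l$. So (II) applies.

Suppose $k\notin A$, and let $Y$ be the hit set of a probe at the root of $T_k$. Since $L_A$-frames are transitive, $\theta_{r,Y}$ is satisfiable on an $L_A$-frame. It is therefore satisfiable on some $H_j$ with $j\in A$, necessarily at the root, as $r$ is irreflexive. So $Y$ is the image of the non-root part of $H_j$ under a homomorphism $g$. That part is connected, so $Y$ is some $\{c_l\}$ or omits all the $c_l$.

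Assume that $Y$ contains $a_1,\dots,a_k$. Each of these has a preimage among the $a$-points of $H_j$: if $g$ sends a $b$-point to $a_i$, it also sends every $a$-point below it to $a_i$. So $j\geq k$, and hence $j>k$. But then the $k$ chosen preimages have a common successor, whose image is a common successor of $a_1,\dots,a_k$. This is impossible. Thus $Y$ is small, and (I) applies. ∎

## 6 Reflexive transitive closure

If $C$ is interpreted by the reflexive transitive closure of the union, only three of the eighteen logics survive.

**Theorem 7.** *Let $L$ be any logic and $n\geq3$, and interpret $C$ by the reflexive transitive closure. The logic of the $L$-models for $n$ agents is Triv if $\mathrm{Tc}\in\Gamma(L)$, S5 if $\mathrm B\in\Gamma(L)$ and $\mathrm{Tc}\notin\Gamma(L)$, and S4 otherwise.*

*Proof.* Lemmas 2 and 5–7 use only that the class of $L$-frames is non-empty and closed under isomorphic copies, generated subframes and disjoint unions. The class of reflexive closures of $L$-frames has the same properties, and our original semantics over this class is the semantics of the theorem.

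The transitive closures of its members all validate D and Tw. They all validate Tc, or B, exactly when that axiom is in $\Gamma(L)$. A frame validating D and Tw has no irreflexive points, so the covering hypothesis of Lemma 6 is vacuous. Lemmas 2, 3, 6 and 7 give the result. ∎

## 7 Conclusions

Common belief in groups of unspecified size retains only ten facts about the logic that the agents share. That logic may be undecidable or lack the finite model property, yet the logic of common belief is one of eighteen simple systems. Shift-reflexivity, the surviving trace of negative introspection in [1], is one of those ten facts.

The counting axioms of [1] illustrate a second general phenomenon. For any individual logic, if three agents do not already give the limit, then every further agent removes a law. The laws for a fixed $n$ can be much more complicated than Cn, although for $n\geq3$ they are always determined by finite frames.

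We have not determined exactly which logics $\mathrm{CB}_n(L)$ are finitely axiomatisable. We also leave open the degenerate two-agent cases of Theorems 3 and 4, and groups whose members have different logics.

## Appendix

We use the following standard facts [4]. Validity on frames is preserved by generated subframes and disjoint unions. The canonical frame of a logic validates every Sahlqvist formula, and every formula without variables, that the logic contains. A finitely axiomatisable logic with the finite model property is decidable.

**Bounded morphisms.** A homomorphism $f:(W,Q)\to(X,R)$ is a *bounded morphism* if, whenever $f(w)Ry$, there is $v$ with $wQv$ and $f(v)=y$. If a valuation on $X$ is pulled back along $f$, then $w$ and $f(w)$ satisfy the same formulas.

**Filtrations.** Let $(W,Q,V)$ be a model with one transitive relation, and let $\Sigma$ be a finite set of formulas closed under subformulas. Let $f$ map $W$ onto a finite set $X$ in such a way that states with the same image agree on $\Sigma$. Let $E$ consist of all pairs $(f(w),f(v))$ with $wQv$, and possibly some loops $(f(w),f(w))$ where $w$ satisfies $C\psi\to\psi$ for all $C\psi\in\Sigma$. Give $(X,E^+)$ the induced valuation on the atoms in $\Sigma$. Then $w$ and $f(w)$ agree on $\Sigma$.

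This is proved by induction on formulas. If $C\psi\in\Sigma$ is false at $w$, the image of a witness is a witness at $f(w)$. For the other direction, suppose $xEy$ and $C\psi\in\Sigma$ holds at the preimages of $x$. Then both $\psi$ and $C\psi$ hold at the preimages of $y$, and this propagates along $E$-paths.
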